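# Lumping Time-Varying Model Uncertainty Is Lossless for All but $T(T-1)$ Subsystems of a Nominally Decoupled Plant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much feasibility robust model predictive control (MPC) loses when model error and additive noise are replaced by one lumped disturbance, whose bounds are optimized and then held fixed over the horizon. The plant consists of any number of linear subsystems with decoupled nominal dynamics and decoupled polytopic constraints. The subsystems interact through a time-varying model error bounded in the induced $\ell_\infty$ norm. We prove that if any causal controller, possibly centralized and nonlinear, satisfies the constraints for $T$ steps, then the lumped problem with nonlinear local policies is feasible after at most $T(T-1)$ subsystems are deleted. When only the input matrix is uncertain, the bound is $T(T-1)/2$ and is attained at every horizon. For subsystems with one state, the same bounds hold for a row-wise form of the System Level Synthesis (SLS) program of Chen, Matni, Morari and Preciado. For subsystems of any order with at most $\bar n_u$ inputs, that program reproduces the nominal trajectory of any feasible centralized affine controller on all but $16\bar n_uT^7$ subsystems.

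## 1 Introduction

Robust MPC repeatedly solves a finite time optimal control problem (OCP) whose constraints must hold for every realization of the uncertainty. Dynamic programming and scenario trees [1] solve this problem exactly, but they are practical only for small plants. Model error adds a further difficulty, because the size of the perturbation then depends on the states and inputs being designed.

A common remedy is to merge all uncertainty into one additive signal. Bujarbaruah et al. [2] bound this signal uniformly. Chen et al. [3] give it a separate bound at each step, and use SLS [4] to optimize these bounds together with a linear controller in one quadratic program. Later work covers polytopic model error [5] and recursive feasibility with a fixed horizon [6]. These methods provide sufficient conditions. The program of [3] is shown to be exact for $T=1$, and for longer horizons its conservatism is assessed numerically.

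Converse results are known in other settings. The $\ell_1$ small-gain condition is necessary against perturbations with memory on an infinite horizon [7], and this fact is used for SLS in [8]. The upper bound on the structured singular value becomes exact when the plant is replaced by infinitely many copies of itself [9]. Neither result covers constrained finite-horizon synthesis against memoryless model error.

The conservatism in [3] is attributed there to the uncertainty having too little freedom to reach all of the bounds. In a large plant, however, one subsystem can peak at one step and another at the next, and an unstructured model error passes each peak to all the others. This suggests measuring conservatism by a count: *how many subsystems can do something that lumping forbids?* To our knowledge this question has not been studied. We answer it for plants with decoupled nominal dynamics and constraints, under time-varying model error bounded in the induced $\ell_\infty$ norm. The contributions are the following.

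1. Against arbitrary causal controllers, lumping with nonlinear local policies loses at most $T(T-1)$ subsystems, whatever their number and dimensions. If only one of the two system matrices is uncertain, it loses at most $T(T-1)/2$. Neither the uncertainty nor the constraints are rescaled.
2. The bound $T(T-1)/2$ is attained when only the input matrix is uncertain, and an affine controller attains it.
3. For the row-wise SLS program, the bounds of item 1 hold when each subsystem has one state. Against centralized affine controllers, the program loses at most $16\bar n_uT^7$ subsystems of any order, where $\bar n_u$ bounds the number of inputs per subsystem.

In particular, lumping is exact when every subsystem, together with its initial state, is repeated often enough. The statements resemble Shapley–Folkman estimates in separable optimization [10]. Here the coupling comes from an adversary in a dynamic game, and our main proof is topological.

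Section 2 states the problem and Section 3 describes the lumped approximation. Section 4 treats arbitrary policies and Section 5 treats affine ones. Section 6 gives examples and Section 7 concludes. Two technical proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the $\ell_\infty$ norm and its induced norm, and $\mathbb B$ for the unit $\ell_\infty$ ball of the appropriate dimension. The $j$-th unit vector is $e_j$. A superscript $i$ selects subsystem $i$. For a sequence $\theta_0,\dots,\theta_{T-1}$, the tail $(\theta_t,\dots,\theta_{T-1})$ is written $\theta_{t:}$. For a polytope $\mathcal P$, $\operatorname{facet}(\mathcal P)$ lists the pairs $(f,b)$ of its defining inequalities $f^\top x\le b$.

## 2 Problem Formulation

Consider the plant

$$
x_{t+1}=\hat Ax_t+\hat Bu_t+\eta_t,\qquad \eta_t=\Delta_{A,t}x_t+\Delta_{B,t}u_t+w_t, \tag{1}
$$

with $\hat A=\operatorname{blkdiag}(\hat A^1,\dots,\hat A^N)$ and $\hat B=\operatorname{blkdiag}(\hat B^1,\dots,\hat B^N)$. The subsystems may all be different. The constraint sets $\mathcal X,\mathcal U,\mathcal X_T$ are products of compact polytopes $\mathcal X^i,\mathcal U^i,\mathcal X_T^i$. The model errors are full matrices, and

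$$
\|\Delta_{A,t}\|\le\epsilon_A,\qquad \|\Delta_{B,t}\|\le\epsilon_B,\qquad \|w_t\|\le\sigma_w .
$$

We assume $\sigma_w>0$, and let $c\in\{1,2\}$ be the number of nonzero constants among $\epsilon_A,\epsilon_B$.

Put $\sigma(\alpha,\beta)=\epsilon_A\alpha+\epsilon_B\beta+\sigma_w$. The possible values of the lumped uncertainty $\eta_t$ are exactly those with

$$
\|\eta_t\|\le\sigma(\|x_t\|,\|u_t\|). \tag{2}
$$

Necessity is the triangle inequality. Conversely, given $v\in\mathbb B$, choose $j$ with $|e_j^\top x_t|=\|x_t\|$ and take $\Delta_{A,t}=\epsilon_A\operatorname{sign}(e_j^\top x_t)\,ve_j^\top$. Choose $\Delta_{B,t}$ in the same way and take $w_t=\sigma_wv$. Then $\eta_t=\sigma(\|x_t\|,\|u_t\|)v$.

The initial state $x_0$ is given. A *causal policy* makes $u_t$ a function of $\eta_0,\dots,\eta_{t-1}$, which can be recovered from the measured states. The policy is *affine* if these functions are affine, and *decentralized* if $u^i$ depends only on $\eta^i$. Its *nominal trajectory* is the one produced by $\eta=0$. Affine policies include the linear time-varying state feedback of [3].

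**Problem 1 (Finite time robust feasibility).** Find a causal policy such that $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for $t<T$, and $x_T\in\mathcal X_T$, along every trajectory satisfying (1) and (2).

**Problem 2 (Loss from lumping).** Given that Problem 1 is solvable, bound the number of subsystems that must be deleted to make the lumped problem of Section 3 feasible.

**Remark 1.** The model error in [3] is constant, although the program proposed there also protects against (2). The distinction disappears for recursively feasible schemes. Suppose a scheme has feasible sets $\mathcal F_t\subseteq\mathcal X$ for $t<T$ and $\mathcal F_T\subseteq\mathcal X_T$. Suppose also that its input lies in $\mathcal U$ and takes every state of $\mathcal F_t$ into $\mathcal F_{t+1}$ for all admissible $(\Delta_A,\Delta_B,w)$, as in [3, Theorem 3]. This is a one-step property, so the scheme solves Problem 1 from every $x_0\in\mathcal F_0$. Without such a property, our results do not extend to constant error (Section 6.2).

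## 3 Lumped uncertainty and System Level Synthesis

An *envelope* is a sequence $\theta$ of pairs $\theta_t=(\alpha_t,\beta_t)\ge0$, $t<T$, which serve as bounds on the state and the input.

**Definition 1.** An envelope $\theta$ *certifies* subsystem $i$ if some causal policy for $x^i_{t+1}=\hat A^ix^i_t+\hat B^iu^i_t+\eta^i_t$ ensures

$$
x^i_t\in\mathcal X^i,\quad u^i_t\in\mathcal U^i,\quad \|x^i_t\|\le\alpha_t,\quad \|u^i_t\|\le\beta_t\quad(t<T),\qquad x^i_T\in\mathcal X^i_T
$$

for all sequences with $\|\eta^i_t\|\le\sigma(\theta_t)$. The *lumped problem* asks for one envelope that certifies every subsystem.

If $\epsilon_A=0$, we omit $\alpha_t$ and the requirement involving it. If $\epsilon_B=0$, we do the same with $\beta_t$. Thus $\theta\in\mathbb R_{\ge0}^{cT}$.

A solution of the lumped problem solves Problem 1. Indeed, if the bounds on $\eta$ have held before time $t$, then $\|x_t\|\le\alpha_t$ and $\|u_t\|\le\beta_t$, so (2) gives $\|\eta_t\|\le\sigma(\theta_t)$. In the lumped problem the subsystems share only the $cT$ numbers in $\theta$.

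For affine local policies, Definition 1 becomes an SLS program. Drop the superscript $i$, write $\eta_s=\sigma(\theta_s)\tilde w_s$ with $\tilde w_s\in\mathbb B$, and set

$$
x_t=\hat x_t+\sum_{s<t}\tilde\Phi_x(t,s)\tilde w_s,\qquad u_t=\hat u_t+\sum_{s<t}\tilde\Phi_u(t,s)\tilde w_s .
$$

Matching coefficients in the dynamics gives $\hat x_0=x_0$ and

$$
\begin{aligned}
&\hat x_{t+1}=\hat A\hat x_t+\hat B\hat u_t,\qquad \tilde\Phi_x(s+1,s)=\sigma(\theta_s)I,\\
&\tilde\Phi_x(t+1,s)=\hat A\tilde\Phi_x(t,s)+\hat B\tilde\Phi_u(t,s)\quad(s<t).
\end{aligned}\tag{3}
$$

Maximizing each constraint over $\tilde w$ gives, for $t<T$,

$$
\begin{aligned}
f^\top\hat x_t+\sum_{s<t}\|f^\top\tilde\Phi_x(t,s)\|_1&\le b,&&(f,b)\in\operatorname{facet}(\mathcal X)\cup\{(\pm e_j,\alpha_t)\}_j,\\
f^\top\hat u_t+\sum_{s<t}\|f^\top\tilde\Phi_u(t,s)\|_1&\le b,&&(f,b)\in\operatorname{facet}(\mathcal U)\cup\{(\pm e_j,\beta_t)\}_j,
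\end{aligned}\tag{4}
$$

together with the first inequality at $t=T$ for $(f,b)\in\operatorname{facet}(\mathcal X_T)$. Hence $\theta$ certifies a subsystem through an affine policy if and only if (3)–(4) are feasible. As in [3], these constraints are jointly convex in the responses and in $\theta$. The *row-wise SLS program* minimizes a nominal quadratic cost subject to (3)–(4) for all subsystems, with a common $\theta$.

**Remark 2.** In [3, Lemma 1], $\|x_t\|$ is bounded by $\|\hat x_t\|+\sum_s\|\tilde\Phi_x(t,s)\|$, and similarly for $u_t$. Constraint (4) takes the maximum over rows after summing, so it is at most as conservative. Our SLS statements concern this row-wise form.

For decentralized policies, Problem 2 has a short answer, which we use in Section 5.

**Lemma 1.** If a decentralized affine policy solves Problem 1, then some envelope certifies all but at most $c(T-1)$ subsystems, each through its given local policy.

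*Proof.* We may assume $N>c(T-1)$. Put $\theta_0=(\|x_0\|,\|u_0\|)$. For $t=1,\dots,T-1$, let $\alpha_t$ be the maximum of $\|x^i_t\|$ over unmarked subsystems $i$ and over histories with $\|\eta^i_s\|\le\sigma(\theta_s)$ for $s<t$. Mark a maximizing subsystem and record its history, extended by zeros. Then define $\beta_t$ in the same way. In total, $c(T-1)$ subsystems are marked.

A subsystem $i$ that is never marked obeys the bounds $\alpha_t,\beta_t$ by construction. Give it any sequence with $\|\eta^i_t\|\le\sigma(\theta_t)$. Give the marked subsystems their recorded histories, and give all others zero. Then $\|x_t\|\ge\alpha_t$ and $\|u_t\|\ge\beta_t$ for every $t<T$, so the combined sequence satisfies (2). Subsystem $i$ therefore meets its constraints. ∎

## 4 Exactness against arbitrary causal policies

A centralized controller reacts to the disturbances of all subsystems, so histories recorded separately can no longer be combined. The following theorem is our main result.

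**Theorem 1.** In the setting of Section 2, suppose that some causal policy solves Problem 1. Then there is an envelope that certifies all but at most $c\binom T2\le T(T-1)$ subsystems.

For $T=1$ there are no exceptions, which agrees with [3, Lemma 2].

### 4.1 Dynamic programming

Define $\mathcal C_T=\mathcal X_T$ and

$$
\Gamma_t=\{(x,u)\in\mathcal X\times\mathcal U:\ \hat Ax+\hat Bu+\sigma(\|x\|,\|u\|)\mathbb B\subseteq\mathcal C_{t+1}\},
$$

and let $\mathcal C_t$ be the projection of $\Gamma_t$ onto $x$.

**Lemma 2.** If Problem 1 is solvable, then $x_0\in\mathcal C_0$, and there are Lipschitz maps $\kappa_t$ with $(x,\kappa_t(x))\in\Gamma_t$ for all $x\in\mathcal C_t$.

*Proof.* By backward induction, every state reachable at time $t$ under a solution lies in $\mathcal C_t$. The inclusion that defines $\Gamma_t$ reads

$$
f^\top(\hat Ax+\hat Bu)+\|f\|_1\,\sigma(\|x\|,\|u\|)\le b,\qquad (f,b)\in\operatorname{facet}(\mathcal C_{t+1}),
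$$

so $\Gamma_t$ and $\mathcal C_t$ are polytopes. As in vertex control [11], triangulate $\mathcal C_t$, choose an admissible input at each vertex, and interpolate affinely on each simplex. The graph of this map lies in $\Gamma_t$ by convexity. ∎

The corresponding recursion for one subsystem carries the remaining envelope as a parameter. Put $\mathcal K^i_T=\mathcal X^i_T$. Let $\mathcal K^i_t$ consist of the pairs $(x,\theta_{t:})$ such that $x\in\mathcal X^i$, $\|x\|\le\alpha_t$, and some $u\in\mathcal U^i$ with $\|u\|\le\beta_t$ satisfies

$$
\big(\hat A^ix+\hat B^iu+\sigma(\theta_t)v,\ \theta_{t+1:}\big)\in\mathcal K^i_{t+1}\quad\text{for all }v\in\mathbb B. \tag{5}
$$

These sets are closed, by induction and compactness of $\mathcal U^i$. If $(x^i_0,\theta)\in\mathcal K^i_0$, then applying such an input at each step shows that $\theta$ certifies subsystem $i$.

### 4.2 Selecting disturbances continuously

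Call a set $Z$ *$d$-thin* if its $(d+1)$-dimensional Hausdorff measure is zero. A cube in $\mathbb R^d$ is $d$-thin, and a $(-1)$-thin set is empty. We use the following consequence of Eilenberg's inequality [12, 2.10.25].

> **Slicing.** If $Z$ is $d$-thin, $d\ge0$, and $h:Z\to\mathbb R$ is Lipschitz, then $Z\cap h^{-1}(b)$ is $(d-1)$-thin for almost every $b\in\mathbb R$.

A harmful disturbance cannot always be chosen continuously as a function of a parameter. The next lemma arranges for different subsystems to make their transitions at different parameter values. It adapts the covering construction of Kolmogorov and Ostrand [13].

**Lemma 3.** Let $\Theta$ be a closed cube, and let $Z\subseteq\Theta$ be compact and $d$-thin, with $d\ge0$ an integer. For $i=1,\dots,N$, let $O_i$ be relatively open in $\Theta\times\mathbb B$. Suppose that for each $\theta\in Z$, at least $k$ indices $i$ admit some $v$ with $(\theta,v)\in O_i$. Then there are Lipschitz maps $v^i:\Theta\to\mathbb B$ such that, for each $\theta\in Z$, at least $k-d$ indices satisfy $(\theta,v^i(\theta))\in O_i$.

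*Proof.* See Appendix A.1. ∎

### 4.3 Proof of Theorem 1

**Sketch of the proof.** The adversary guesses the envelope that the closed loop will produce, and attacks each subsystem that the guess fails to certify. Making the attacks continuous in the guess spoils a few of them at each step. Brouwer's theorem then gives a guess that comes true, and any attack that is left violates a constraint.

**Step 1: the induction hypothesis.** Let $R$ bound the norms of the points of $\mathcal X$ and $\mathcal U$, and put

$$
\Theta=[0,R+1]^{cT},\qquad d_t=c(T-1-t),\qquad k_t=\sum_{s=t}^{T-1}d_s .
$$

Thus $k_0=c\binom T2$ and $k_T=0$. Suppose, for a contradiction, that every envelope leaves more than $k_0$ subsystems uncertified.

For $t=0,\dots,T$, we construct a Lipschitz map $x_t:\Theta\to\mathcal C_t$ and a compact $d_{t-1}$-thin set $Z_{t-1}\subseteq\Theta$ such that

$$
\#\{i:\ (x^i_t(\theta),\theta_{t:})\notin\mathcal K^i_t\}>k_t\qquad\text{for all }\theta\in Z_{t-1}. \tag{6}
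$$

For $t=0$, take the constant map $x_0$ and $Z_{-1}=\Theta$.

**Step 2: matching the guess at time $t$.** Assume (6) for some $t<T$. Define

$$
u_t(\theta)=\kappa_t(x_t(\theta)),\qquad r_t(\theta)=(\|x_t(\theta)\|,\|u_t(\theta)\|),
$$

omitting one component of $r_t$ if $c=1$. These maps are Lipschitz, and $r_t$ takes values in $[0,R]^c$.

Consider the $N$ distances from $(x^i_t(\theta),\theta_{t:})$ to $\mathcal K^i_t$, each truncated at $1$. The $(k_t+1)$-th largest of them is continuous in $\theta$. It is positive on $Z_{t-1}$, by (6) and closedness of the $\mathcal K^i_t$. By compactness, it is at least some $\rho\in(0,1]$ there.

Apply slicing to the $c$ components of $\theta_t-r_t(\theta)$, one after the other. This gives $\varepsilon_t\in(0,\rho)^c$ for which the compact set

$$
Z_t=\{\theta\in Z_{t-1}:\ \theta_t=r_t(\theta)+\varepsilon_t\}
$$

is $d_t$-thin. For $\theta\in Z_t$, replacing $\theta_t$ by $r_t(\theta)$ moves each point in (6) by less than $\rho$. Hence more than $k_t$ indices satisfy

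$$
\big(x^i_t(\theta),\,r_t(\theta),\,\theta_{t+1:}\big)\notin\mathcal K^i_t. \tag{7}
$$

**Step 3: choosing the disturbance.** Let $O_i$ be the set of $(\theta,v)\in\Theta\times\mathbb B$ with

$$
\big(\hat A^ix^i_t(\theta)+\hat B^iu^i_t(\theta)+\sigma(r_t(\theta))v,\ \theta_{t+1:}\big)\notin\mathcal K^i_{t+1}.
$$

This set is relatively open. The state $x^i_t(\theta)$ lies in $\mathcal X^i$, the input $u^i_t(\theta)$ lies in $\mathcal U^i$, and their norms are bounded by the components of $r_t(\theta)$. So for an index satisfying (7), condition (5) must fail for this input. That is, $(\theta,v)\in O_i$ for some $v$.

Apply Lemma 3 with $Z=Z_t$, $d=d_t$ and $k=k_t+1$. Stack the resulting maps into $v(\theta)\in\mathbb B$, and define on all of $\Theta$

$$
x_{t+1}(\theta)=\hat Ax_t(\theta)+\hat Bu_t(\theta)+\sigma(r_t(\theta))\,v(\theta).
$$

This map is Lipschitz, and it takes values in $\mathcal C_{t+1}$ by the definition of $\Gamma_t$. Since $k_t-d_t=k_{t+1}$, property (6) holds at time $t+1$.

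**Step 4: a fixed point.** The map $\theta\mapsto(r_t(\theta)+\varepsilon_t)_{t<T}$ is continuous from $\Theta$ to itself. By Brouwer's theorem it has a fixed point $\theta^*$, which lies in $Z_{T-1}$. By (6) at time $T$, some subsystem has $x^i_T(\theta^*)\notin\mathcal X^i_T$. This contradicts $x_T(\theta^*)\in\mathcal C_T=\mathcal X_T$. ∎

### 4.4 Consequences

Say that two subsystems have the same *type* if their nominal matrices, constraints and initial states agree.

**Corollary 1.** If every type present occurs more than $c\binom T2$ times, then Problem 1 is solvable if and only if the lumped problem is feasible. In that case a decentralized policy solves it.

*Proof.* The envelope of Theorem 1 certifies a member of every type, and hence every subsystem. The converse was shown in Section 3. ∎

**Corollary 2.** Suppose every subsystem has one state. If any causal policy solves Problem 1, then the row-wise SLS program is feasible after at most $c\binom T2$ subsystems are deleted.

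*Proof.* Fix the envelope of Theorem 1 and a subsystem that it certifies. Backward induction along the certifying policy gives $(x^i_0,\theta)\in\mathcal K^i_0$. Also by backward induction, the pairs $(x,u)$ admitted in the definition of $\mathcal K^i_t$ form a compact convex set for this $\theta$. Its projection onto $x$ is an interval. Interpolating between admissible inputs at the endpoints gives an admissible affine feedback, so (3)–(4) are feasible. ∎

The optimality of affine policies for scalar states under additive disturbances is known; see [14].

## 5 Exactness of the SLS program against affine policies

For subsystems of higher order, the local policies in Theorem 1 may be nonlinear. We now show that affine local policies suffice when the competing controller is affine, at the price of a larger count.

**Theorem 2.** In the setting of Section 2, let every subsystem have at most $\bar n_u\ge1$ inputs. Suppose that a centralized affine policy solves Problem 1. Then there is an envelope for which all but at most $16\bar n_uT^7$ subsystems satisfy (3)–(4), each with the nominal trajectory it has under the given policy.

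Since nominal trajectories are preserved, so is the nominal cost of every retained subsystem. The proof finds a decentralized closed loop inside the centralized one, by using the disturbances of spare subsystems to cancel the controller's cross terms.

**Lemma 4.** Let $T\ge2$, $m\ge2$ and $q\ge1$, and let an affine policy solve Problem 1. Take $M\ge m^3q\binom T2$ disjoint groups of subsystems, each having at most $q$ inputs in total. Then some $m$ of these groups form a plant for which Problem 1 has an affine solution that is decentralized across the groups and has the same nominal trajectory on them.

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 2.* For $T=1$ every policy is decentralized, and Lemma 1 applies. Let $T\ge2$.

Let $S_i\subseteq\mathbb R^{cT}$ be the set of envelopes for which subsystem $i$ satisfies (3)–(4) with its given nominal trajectory. This set is convex, because (3)–(4) are jointly convex. Call a group of at most $2T+1$ subsystems *conflicting* if its sets $S_i$ have no common point. Choose a maximal family of disjoint conflicting groups, and let $M$ be their number.

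Put $m=2T-1$ and $q=(2T+1)\bar n_u$, and suppose that $M\ge m^3q\binom T2$. Apply Lemma 4, and then apply Lemma 1 with the $m$ groups regarded as subsystems. Since $m>c(T-1)$, some conflicting group is certified by an envelope $\theta$, through an affine policy with the given nominal trajectory.

Fix a member $i$ of that group and set the disturbances of the other members to zero. The result is an affine local policy through which $\theta$ certifies $i$, and the nominal trajectory is unchanged. Thus $\theta\in S_i$ for every member, a contradiction.

It follows that the chosen groups contain at most

$$
(2T+1)M\le(2T+1)^2(2T-1)^3\,\bar n_u\binom T2\le16\,\bar n_uT^7
$$

subsystems. By maximality, any $2T+1$ or fewer of the remaining sets $S_i$ have a common point. Helly's theorem in dimension $cT\le2T$ gives an envelope that lies in all of them. ∎

## 6 Examples

### 6.1 The quadratic bound is attained

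**Theorem 3.** Let $T\ge2$, $\epsilon_A=0$ and $\epsilon_B=\sigma_w=1$. There is a plant with $\binom T2$ single-input subsystems such that an affine policy solves Problem 1, while no envelope certifies any subsystem.

*Proof.* There is one subsystem for each pair $0\le s<k\le T-1$. It commits to a number at time $s$, and a disturbance then shifts that number. The subsystem needs the input norm of the whole plant at time $k$ to be close to the result.

**The plant.** Each subsystem starts at zero and has $2T$ states $a_1,\dots,a_T,b_1,\dots,b_T$. With $L=10^{T+2}$, its nominal dynamics are

$$
a_1^+=Lu,\qquad b_1^+=0,\qquad a_j^+=La_{j-1},\qquad b_j^+=Lb_{j-1}\quad(2\le j\le T).
$$

Let $\xi_t$ be the component of $\eta_t$ that enters $b_1$. The terminal state provides the linear readouts

$$
\tilde u_t=L^{t-T}a_{T-t},\qquad \tilde\xi_t=L^{t+1-T}b_{T-t}.
$$

They equal $u_t$ and $\xi_t$ when all other components of $\eta$ vanish. If $\|\eta_t\|\le2$ for all $t$, they differ from $u_t$ and $\xi_t$ by at most $2/(L-1)$.

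Put $\delta_s=10^{-s-1}$. The terminal constraints of subsystem $(s,k)$ are

$$
\tilde u_k\ge4\tilde u_s+\delta_s\tilde\xi_s-\tfrac12\delta_s,\qquad
\tilde\xi_k\le1+4\tilde u_s+\delta_s\tilde\xi_s+\tfrac12\delta_s. \tag{8}
$$

We also impose $|u|\le1$ and a box on the state, chosen large enough to be inactive under the policy below.

**No subsystem is certified.** Suppose $\theta$ certifies $(s,k)$. Consider two disturbance sequences that vanish before time $s$, and therefore produce the same $u_s$. In the first, the only nonzero entry is $\xi_s=1$. The first inequality in (8) gives

$$
\beta_k\ge u_k\ge4u_s+\tfrac12\delta_s .
$$

In the second, the only nonzero entries are $\xi_s=-1$ and $\xi_k=1+\beta_k$. The second inequality in (8) gives $\beta_k\le4u_s-\frac12\delta_s$, a contradiction.

**An affine solution.** For each $k$, define

$$
p^k_0=\tfrac12,\qquad p^k_{s+1}=p^k_s+\delta_s\,\xi_s^{(s,k)}\quad(s<k).
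$$

Subsystem $(s,k)$ applies $p^k_s/4$ at time $s$, applies $p^k_k$ at time $k$, and applies zero otherwise. This policy is causal and affine.

By induction on time, all inputs lie in $[0,\frac34]$, all disturbances satisfy $\|\eta_t\|\le2$, and $|p^k_s-\frac12|\le\frac29$. At a time $k\ge1$, each input either equals $p^k_k\ge\frac14$ or is at most $\frac3{16}$. Hence the input norm of the whole plant is $p^k_k$, and $\|\eta_k\|\le1+p^k_k$.

For subsystem $(s,k)$ we have

$$
4u_s+\delta_s\xi_s=p^k_{s+1},\qquad |p^k_k-p^k_{s+1}|\le2\sum_{j>s}\delta_j\le\tfrac29\delta_s .
$$

With exact readouts, both inequalities in (8) would therefore hold with slack at least $\delta_s/4\ge10^{-T}/4$. The readout errors contribute at most $12/(L-1)$, which is smaller. ∎

The remaining slack also absorbs a sufficiently small $\epsilon_A>0$, and the argument against certification is unchanged. So when both matrices are uncertain, the bound $T(T-1)$ is optimal within a factor of two.

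If only the subsystems $(0,k)$ are kept, and each applies $p^k_1$ at time $k$, then the policy is decentralized and attains the bound $T-1$ of Lemma 1. For affine policies and input-matrix uncertainty, communication between subsystems thus raises the worst-case number of uncertified subsystems from exactly $T-1$ to exactly $\binom T2$.

### 6.2 Constant model error

Take $T=2$ and any number of copies of

$$
\hat A^i=\operatorname{diag}(1,-1),\qquad \hat B^i=0,\qquad x^i_0=(1,0)^\top,
$$

with $\epsilon_A=0.1$, $\epsilon_B=0$ and $\sigma_w=0.01$. Require the second coordinate of each terminal state to lie in $[-0.05,0.05]$, and make all other constraints loose.

Let $e$ select one of these second coordinates. Then $e^\top\hat A=-e^\top$, $\hat Ax_0=x_0$ and $e^\top x_0=0$. For a constant $\Delta_A$, the first-order terms cancel, and

$$
|e^\top x_2|=\big|e^\top\big(\Delta_A^2x_0+(\hat A+\Delta_A)w_0+w_1\big)\big|\le0.031 .
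$$

The plant is therefore robustly feasible under constant error.

A certifying envelope would have $\alpha_0\ge1$. It would then admit $\eta^i_0=(0,0.1)^\top$ and $\eta^i_1=0$, which violate the terminal constraint. So no subsystem is certified, and Theorem 1 would be false if Problem 1 were posed for constant model error.

## 7 Conclusion

For nominally decoupled plants with decoupled constraints and time-varying, $\ell_\infty$-bounded model error, the feasibility lost by lumping is confined to at most $T(T-1)$ subsystems. When only the input matrix is uncertain, the exact worst-case number is $T(T-1)/2$. The row-wise SLS program has the same guarantee for subsystems with one state. For subsystems of higher order, it has a guarantee against affine controllers that does not depend on the number of subsystems.

Two gaps remain. When both matrices are uncertain, our upper and lower bounds differ by a factor of two. For affine local policies, the worst-case count lies between $\binom T2$ and $16\bar n_uT^7$, and we do not know whether it must depend on $\bar n_u$. Plants with coupled nominal dynamics are not covered.

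## A Appendix

### A.1 Proof of Lemma 3

**Step 1: a uniform radius.** Call $v$ *good for $i$ on* a set $Q\subseteq\Theta$ if $Q\times\{v\}\subseteq O_i$. By openness, each $\theta\in Z$ has a radius $\rho_\theta>0$ such that $k$ indices each have a value that is good on the ball in $\Theta$ of radius $2\rho_\theta$ about $\theta$. Cover $Z$ by finitely many of the balls of radius $\rho_\theta$, and let $\rho$ be the smallest of their radii. Then, for every $\theta\in Z$, at least $k$ indices have a value that is good on the ball of radius $\rho$ about $\theta$.

**Step 2: grids in general position.** For each $i$, take a finite grid $H_i$ of coordinate hyperplanes that cuts $\Theta$ into closed boxes with sides shorter than $\rho$. This property survives small shifts of the hyperplanes.

Fix the positions of the hyperplanes of all grids one at a time. Maintain the property that the intersection of $Z$ with any $j\le d+1$ of those already fixed is $(d-j)$-thin. Each new hyperplane has to slice only finitely many sets, so almost every position works.

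At the end, no $d+1$ of the hyperplanes have a common point in $Z$. By compactness, there is $\tau>0$ such that every point of $Z$ is within distance $\tau$ of at most $d$ hyperplanes.

**Step 3: the selection.** For each box $Q$ of grid $i$, let $v^i_Q$ be a value that is good for $i$ on $Q$, or zero if there is none. Define

$$
v^i(\theta)=\min\{1,\operatorname{dist}(\theta,H_i)/\tau\}\;v^i_Q,\qquad\theta\in Q .
$$

This map takes values in $\mathbb B$, is Lipschitz on each box, and vanishes where boxes meet. It is therefore well defined and Lipschitz on $\Theta$.

Fix $\theta\in Z$. Among the $k$ indices from Step 1, at most $d$ have $\operatorname{dist}(\theta,H_i)<\tau$. For each of the others, the box $Q$ containing $\theta$ lies in the ball of radius $\rho$ about $\theta$. So $v^i_Q$ is good on $Q$, and $v^i(\theta)=v^i_Q$. ∎

### A.2 Proof of Lemma 4

We combine Auerbach's maximal-volume argument with a random choice of indices, a device familiar from restricted invertibility [15]. An exact diagonalization of this kind in Hilbert space appears in [16].

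Write the policy as $u_t=\hat u_t+\sum_{s<t}\Phi_u(t,s)\eta_s$, and label the groups $1,\dots,M$.

**Step 1: helper groups.** Fix a set $U$ of $m-1$ groups and a time $s<T$. For $g\notin U$, let $F_g$ be the linear map from $\eta^g_s$ to its contribution to the inputs of the groups in $U$ at times $s+1,\dots,T-1$. These maps share a target space of dimension at most $(m-1)q(T-1-s)$.

Choose distinct groups $g_1,\dots,g_r\notin U$ and vectors $\zeta_l\in\mathbb B$ such that the vectors $F_{g_l}\zeta_l$ are linearly independent. Take $r\ge0$ as large as possible, and subject to this maximize the $r$-dimensional volume that they span. For every other group $g\notin U$ and every $\zeta$, maximality of $r$ gives

$$
F_g\zeta=\sum_{l=1}^r\lambda_l(\zeta)\,F_{g_l}\zeta_l \tag{9}
$$

with linear coefficients $\lambda_l$. For $\zeta\in\mathbb B$, replacing the $l$-th vector by $F_g\zeta$ multiplies the volume by $|\lambda_l(\zeta)|$. Hence $|\lambda_l(\zeta)|\le\|\zeta\|$.

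Remove $g_1,\dots,g_r$ and repeat, for $m$ rounds in total. Do this separately for every $s$, and let $H(U)$ be the set of all groups removed. Then $H(U)\cap U=\emptyset$ and

$$
|H(U)|\le m(m-1)D,\qquad D:=q\binom T2\ge1 .
$$

For $g\notin U\cup H(U)$, average the $m$ identities (9) that belong to time $s$. The rounds use disjoint groups, so the average defines a linear map $P^U_{g,s}$ with three properties:

- its values are disturbances supported on the groups in $H(U)$;
- $\|P^U_{g,s}\|\le1/m$;
- applied at time $s$, the disturbances $\eta^g_s$ and $P^U_{g,s}\eta^g_s$ have the same effect on all inputs of the groups in $U$.

**Step 2: choosing the groups.** Draw an ordered list $W$ of $m$ distinct groups uniformly at random. Given all entries but one, the remaining entry $g$ is uniform among $M-m+1$ groups. The probability that $g\in H(W\setminus\{g\})$ for some $g\in W$ is therefore at most

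$$
\frac{m^2(m-1)D}{M-m+1}<1,
$$

where we used $M\ge m^3D$. Fix a list $W$ for which this event does not occur. Then every set $H(W\setminus\{g\})$, $g\in W$, is disjoint from $W$.

**Step 3: the decentralized policy.** Given disturbances $\eta^g_s$ for $g\in W$, apply to the full plant

$$
\eta_s=\sum_{g\in W}\big(\eta^g_s-P^{W\setminus\{g\}}_{g,s}\eta^g_s\big),
$$

where each term is extended by zeros. This disturbance agrees with the given ones on $W$. Outside $W$ it is a sum of $m$ terms, each of norm at most $\max_g\|\eta^g_s\|/m$. Hence $\|\eta_s\|=\max_{g\in W}\|\eta^g_s\|$.

The term indexed by $g$ has no effect on the inputs of the other groups in $W$. So the input of each $g\in W$ equals $\hat u^g$ plus a strictly causal linear function of $\eta^g$ alone. This defines a decentralized affine policy on $W$ with the original nominal trajectory. Since the nominal dynamics are block diagonal, its trajectories coincide on $W$ with those of the full plant.

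Finally, suppose the disturbances $\eta^g$ satisfy (2) for the plant formed by $W$. The state and input norms of the full plant are at least those of this smaller plant, so $\eta$ satisfies (2) for the full plant. All constraints therefore hold, including those of the groups in $W$. ∎
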